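# When Is the Bi-level Extreme Learning Machine Really Bi-level? An Exact Criterion, and Input-Independent Quadratic Growth for ReLU Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bi-level extreme learning machine minimizes an outer function over the solutions of a LASSO problem with $M$ random features. For i.i.d. hidden weights with a density, we find all Borel activations for which this LASSO problem almost surely has a single solution on every data set, so that the outer function is redundant. This happens exactly when the constant $1$ is not a linear combination of the polynomials that agree with the activation on sets of positive measure.

We then make uniqueness quantitative. Take ReLU features with centered Gaussian weights, arbitrary inputs in $\mathbb R^d$, any nonnegative convex loss $\ell$, and a penalty parameter $\lambda$. With probability $1-\delta$, the inner objective grows quadratically on the sublevel set of the origin, with constant $\delta\lambda^2/(\ell(0)\sqrt{d})$ up to logarithms of $M/\delta$. In fixed dimension this is optimal up to such logarithms. For the sigmoid with squared loss, standard Gaussian weights and bounded inputs, we prove a quasi-polynomial bound. As an application, for the squared loss a restarted inertial forward-backward method reaches the bi-level solution at an explicit linear rate in both settings.

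**MSC:** 90C25; 65K05; 62J07; 68T07

**Keywords:** convex bi-level optimization; extreme learning machine; LASSO; uniqueness; quadratic growth; linear convergence

## 1. Introduction

Data classification is a standard application of algorithms for convex bi-level optimization. The model used for this purpose raises two basic questions: whether the outer level has anything to choose from, and how quickly the solution can be computed.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $\ell_1$-norm, and $|E|$ for the Lebesgue measure of a set $E$. The letters $c_0$ and $C$ denote positive absolute constants, which may change from line to line.

In 2006, Huang et al. [1] presented the extreme learning machine (ELM). Fix inputs $\xi_1,\dots,\xi_N\in\mathbb R^d$, and put $m=d+1$ and $a_j=(\xi_j,1)\in\mathbb R^m$. For a Borel activation $\sigma:\mathbb R\to\mathbb R$, let
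$$h(w)=\big(\sigma(\langle a_1,w\rangle),\dots,\sigma(\langle a_N,w\rangle)\big)^T,\qquad w\in\mathbb R^m.$$
The last coordinate of $w$ is the bias. Hidden weights $w_1,\dots,w_M$ are drawn independently from a common law, and $\mathbf H$ is the matrix with columns $h_i=h(w_i)$. The *inner* problem is
$$\min_{x\in\mathbb R^M}\ \varphi(x):=\ell(\mathbf Hx)+\lambda\|x\|_1,\tag{1.1}$$
where $\lambda>0$ and $\ell:\mathbb R^N\to[0,\infty)$ is convex. The LASSO is the case $\ell(z)=\|z-t\|^2$, where $t$ is the vector of targets. With $X^*=\arg\min\varphi$ and a strongly convex function $\omega$, the *outer* problem is
$$\min_{x\in X^*}\omega(x).\tag{1.2}$$

In 2017, Sabach and Shtern [2] treated problems of this form by the viscosity method BiG-SAM, with an $O(1/n)$ rate for the inner objective. Shehu et al. [3] added an inertial step and obtained iBiG-SAM.

In 2023, Sae-jia and Suantai [4] proposed the scheme
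$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\gamma_n(I-s\nabla\omega)y_n+(1-\gamma_n)T_ny_n,\\ x_{n+1}=(1-\alpha_n-\beta_n)y_n+\alpha_nT_nz_n+\beta_nT_ny_n,\end{cases}\tag{1.3}$$
where the $T_n$ are forward-backward operators of the inner problem. They applied it to (1.1)–(1.2) and reported better accuracy than the two earlier methods. They gave no rate and did not examine the size of $X^*$.

More recently, Zhang et al. [5] obtained the near-optimal complexity $\tilde O(\varepsilon^{-1/2})$ for a weak notion of solution of general smooth problems. They also showed that zero-respecting first-order methods have no uniform guarantee for approximating the outer optimal value. Boţ et al. [6] proved accelerated sublinear rates under growth conditions. These results do not use the randomness of $\mathbf H$.

Concerning the inner problem, Tibshirani [7] showed in 2013 that the LASSO solution is almost surely unique if the entries of the matrix have a joint density. An ELM column depends on only $m$ parameters, so this hypothesis fails for the usual activations once $N>m$. Full-rank theorems for random features, such as those in [8], do not give uniqueness when $M>N$.

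The LASSO objective is known to grow quadratically on bounded sets, with a constant expressed through a Hoffman constant [9]. That constant can be arbitrarily poor. Explicit linear rates, up to statistical precision, hold under restricted strong convexity [10]. The effect of random matrix entries has been studied for the solution path [11] and for the conditioning of feature selection [12], and generic linear perturbations are treated qualitatively in [13]. We know of no earlier a priori bound on the growth constant for random features on arbitrary data.

This paper addresses both questions.

- Theorem 3.2 determines exactly which activations make (1.2) redundant, for any weight law with a density. They include the sigmoid and ReLU.
- Theorem 3.4 treats positively homogeneous activations. For centered Gaussian weights it shows that, with probability at least $1-\delta$,
$$\varphi(x)-\varphi(x^*)\ \ge\ \frac{c_0\,\delta\lambda^2}{\ell(0)\sqrt m\,\log^2(6M/\delta)}\,\|x-x^*\|^2\qquad\text{whenever }\varphi(x)\le\varphi(0).$$
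The inputs are arbitrary, and no spectral quantity of $\mathbf H$ appears. Proposition 3.6 shows that the bound is optimal up to logarithms for fixed $d$.
- Theorem 3.8 gives a quasi-polynomial bound for the sigmoid LASSO with standard Gaussian weights and bounded inputs.

We borrow several ideas. The general position argument comes from [7]. Freezing all random weights but one is the idea behind the isolation lemma [14, 15]. Lemma 2.7 adapts the self-correction argument of Rubinfeld and Sudan [16]. Restarting under quadratic growth is standard [17].

Section 2 collects definitions and tools, and Section 3 proves the main theorems. Section 4 applies them to training and compares the resulting rate with that of (1.3). Section 5 concludes.

## 2. Preliminaries

Put $F=\ell(0)=\varphi(0)$. If $F=0$, then $X^*=\{0\}$, so we assume $F>0$. Since $\ell\ge0$, the set $X^*$ is nonempty and
$$\varphi(x)\le F\quad\Longrightarrow\quad\|x\|\le\|x\|_1\le F/\lambda.\tag{2.1}$$

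**Definition 2.1.** A polynomial $p$ is a *piece* of $\sigma$ if $|\{u:\sigma(u)=p(u)\}|>0$. The linear span of all pieces is denoted by $\mathcal P(\sigma)$.

**Definition 2.2.** The function $\varphi$ has *growth constant* $\mu>0$ if it has a unique minimizer $x^*$ and $\varphi(x)-\varphi(x^*)\ge\mu\|x-x^*\|^2$ whenever $\varphi(x)\le F$.

**Lemma 2.3** ([7]). *Let $\ell$ be differentiable and strictly convex. All minimizers of $\varphi$ have the same $\mathbf Hx$ and the same $\|x\|_1$. A point $x$ is a minimizer if and only if $r=-\nabla\ell(\mathbf Hx)/\lambda$ satisfies $|\langle r,h_i\rangle|\le1$ for all $i$, with $\langle r,h_i\rangle=\operatorname{sign}x_i$ when $x_i\ne0$.*

**Lemma 2.4** (Hardy–Littlewood; [18, Theorem 7.4]). *For a finite Borel measure $\nu$ on $\mathbb R$ and $\alpha>0$,*
$$\Big|\Big\{s:\ \sup_{u>0}\frac{\nu([s-u,s+u])}{u}>\alpha\Big\}\Big|\le\frac{6\nu(\mathbb R)}{\alpha}.$$

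**Lemma 2.5** ([19, 20]). *Let $g$ be a standard Gaussian vector in $\mathbb R^m$, let $a$ be a unit vector, and let $\Lambda>0$. Each of the events*
$$\big|\|g\|^2-m\big|>2\sqrt{m\Lambda}+2\Lambda,\qquad \sqrt m\,\big|\langle a,g/\|g\|\rangle\big|>\sqrt{2\Lambda}$$
*has probability at most $2e^{-\Lambda}$.*

We also use that $\|g\|$ is independent of $g/\|g\|$ and has a density bounded by $1$.

**Lemma 2.6** ([21]). *Suppose that $x\mapsto\ell(\mathbf Hx)$ has an $L$-Lipschitz gradient. Then $K$ steps of FISTA with step size $1/L$, started at $x_0$, give $\varphi(x_K)-\varphi(x^*)\le2L\|x_0-x^*\|^2/(K+1)^2$ for every $x^*\in X^*$.*

We write $\Delta_sg(u)=g(u+s)-g(u)$.

**Lemma 2.7.** *Let $k\ge1$ and $K=(k+1)^2$. Let $g:\mathbb R\to\mathbb R$ be Borel, and put*
$$Z=\{(u,s)\in[-K,K]^2:\Delta_s^kg(u)\ne0\}.$$
*If $|Z|\le\eta\le1/(k+1)$, then $g$ agrees with a polynomial on $[-1,1]$ outside a set of measure at most $\eta$.*

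*Proof.* Put $J=[-k-1,k+1]$, $\alpha_l=(-1)^{l+1}\binom kl$ and $G(u,s)=\sum_{l=1}^k\alpha_lg(u+ls)$. Then $\Delta_s^kg(u)=0$ is equivalent to $g(u)=G(u,s)$.

Fix $u\in J$. For $(s,s')\in J^2$ outside a set of area at most $2k\eta$, none of the points $(u+ls,s')$, $(u+ls',s)$ with $1\le l\le k$ lies in $Z$. For such pairs,
$$G(u,s)=\sum_{l,l'=1}^k\alpha_l\alpha_{l'}\,g(u+ls+l's')=G(u,s').$$
By Fubini's theorem there is a unique number $\tilde g(u)$ such that $G(u,s)=\tilde g(u)$ for all $s\in J$ outside a set of measure at most $\eta$.

The function $\tilde g$ is measurable, because $\tilde g(u)>y$ exactly when $|\{s\in J:G(u,s)>y\}|>1$. It is also bounded. Indeed, choose $R$ with $|g|\le R$ on $[-K,K]$ outside a set of measure at most $1/k$. For each $u\in J$, some $s$ then satisfies both $\tilde g(u)=G(u,s)$ and $|g(u+ls)|\le R$ for $1\le l\le k$.

If $g(u)\ne\tilde g(u)$, the section of $Z$ at $u$ has measure at least $1$. Hence $g=\tilde g$ on $J$ outside a set of measure at most $\eta$.

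Now fix $u,s\in[-1,1]$. Since $2(k+1)\eta+k\eta<4$, there is $(s_1,s_2)\in[-1,1]^2$ such that
$$\tilde g(u+is)=G(u+is,\,s_1+is_2)\quad(0\le i\le k),\qquad (u+ls_1,\,s+ls_2)\notin Z\quad(1\le l\le k).$$
Therefore
$$\Delta_s^k\tilde g(u)=\sum_{l=1}^k\alpha_l\,\Delta^k_{s+ls_2}g(u+ls_1)=0.$$
Dividing by $s^k$ and letting $s\to0$ shows that the $k$-th distributional derivative of $\tilde g$ vanishes on $(-1,1)$. So $\tilde g$ equals a polynomial almost everywhere there. ∎

## 3. Main Results

We first decide when the inner problem has a single solution. No continuity of $\sigma$ is required.

**Lemma 3.1.** *If $1\notin\mathcal P(\sigma)$, then $E=\{w:\langle r,h(w)\rangle=1\}$ is a null set for all inputs and all $r\in\mathbb R^N$.*

*Proof.* Suppose that $|E|>0$, and let $w_0$ be a density point of $E$. After merging equal inputs and deleting zero coefficients, we may assume that the $a_j$ are distinct and all $r_j\ne0$. The $a_j$ are then pairwise linearly independent, since their last coordinates equal $1$.

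Fix $j$. Choose $v_1,\dots,v_N$ with $\langle a_j,v_l\rangle=1$ for all $l$ and $\langle a_l,v_l\rangle=0$ for $l\ne j$. Apply the differences with increments $sv_1,\dots,sv_N$ to the function $\sum_lr_l\sigma(\langle a_l,\cdot\rangle)-1$. All terms except the $j$-th disappear. Thus
$$\Delta_s^N\sigma(\langle a_j,w\rangle)=0\quad\text{if }\ w+s\sum_{l\in S}v_l\in E\ \text{ for every }S\subset\{1,\dots,N\}.\tag{3.1}$$

Use (3.1) with $w=w_0+\rho(uv_j+z)$ and step $\rho s$, where $|u|,|s|\le(N+1)^2$ and $z$ ranges over the unit ball of $a_j^\perp$. Since $w_0$ is a density point, the measure of the triples $(u,s,z)$ that violate the condition in (3.1) tends to $0$ as $\rho\to0$. Hence Lemma 2.7 applies to $g(u)=\sigma(\langle a_j,w_0\rangle+\rho u)$ with $k=N$ and $\eta=o(1)$. For small $\rho$ we obtain a piece $p_j$, depending on $\rho$, that equals $\sigma$ on all but an $o(1)$ proportion of the interval of radius $\rho$ about $\langle a_j,w_0\rangle$.

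Do this for every $j$. In the ball of radius $\rho/\max_j\|a_j\|$ about $w_0$, all but an $o(1)$ proportion of the points $w$ lie in $E$ and satisfy $\sigma(\langle a_j,w\rangle)=p_j(\langle a_j,w\rangle)$ for all $j$. For a fixed small $\rho$, the polynomial identity
$$\sum_jr_jp_j(\langle a_j,w\rangle)=1$$
therefore holds on a set of positive measure, and hence everywhere. Taking $w=(0,b)$ gives $\sum_jr_jp_j(b)=1$ for all $b$. So $1\in\mathcal P(\sigma)$, a contradiction. ∎

**Theorem 3.2.** *Let $d\ge1$, let $\sigma$ be Borel, and let the law of the hidden weights have a density on $\mathbb R^m$.*

1. *Suppose that $1\notin\mathcal P(\sigma)$. For all inputs and every $M$, almost surely (1.1) has exactly one solution, simultaneously for all $\lambda>0$ and all differentiable strictly convex losses $\ell\ge0$. In particular, the solution of (1.2) does not depend on $\omega$.*
2. *Suppose that $1\in\mathcal P(\sigma)$. For every $\lambda>0$ there are inputs and real targets with the following property. For all large $M$, with positive probability, the LASSO has two nonzero solutions with disjoint supports, and two fixed strongly convex quadratics $\omega$ select different solutions.*

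*Proof.* (1) For an index set $I$ whose columns are linearly independent, and signs $\epsilon\in\{\pm1\}^I$, let $r_{I,\epsilon}$ be the unique vector in $\operatorname{span}\{h_i:i\in I\}$ with $\langle r_{I,\epsilon},h_i\rangle=\epsilon_i$ for $i\in I$. It depends only on these columns. By independence and Lemma 3.1, almost surely
$$|\langle r_{I,\epsilon},h_l\rangle|\ne1\quad\text{for all such }I,\epsilon\text{ and all }l\notin I.\tag{3.2}$$

Suppose that $x\ne x'$ are solutions for some $\lambda$ and $\ell$, and let $r$ be as in Lemma 2.3. Since $\mathbf H(x-x')=0$, the columns with $|\langle r,h_i\rangle|=1$ are linearly dependent. Among them choose an independent family $\{h_i\}_{i\in I}$ and a further column $h_l$ in its span. With $\epsilon_i=\langle r,h_i\rangle$, the vector $r_{I,\epsilon}$ is the orthogonal projection of $r$ onto that span. Hence $|\langle r_{I,\epsilon},h_l\rangle|=|\langle r,h_l\rangle|=1$, which contradicts (3.2).

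(2) Write $1=\sum_k\beta_kp_k$ as a finite combination of pieces of degree at most $q$, and put $A_k=\{\sigma=p_k\}$. Let $w_0=(v_0,b_0)$, with $v_0\ne0$, be a density point of the set where the weight density is positive. For each $k$ choose distinct density points $u_{k0},\dots,u_{kq}$ of $A_k$, and take the inputs
$$\xi_{kl}=s_{kl}\,v_0/\|v_0\|^2,\qquad s_{kl}=u_{kl}-b_0.$$
Then $\langle a_{kl},w_0\rangle=u_{kl}$. The set
$$E=\{w:\ \|w-w_0\|\le1,\ \langle a_{kl},w\rangle\in A_k\text{ for all }k,l\}$$
has density one at $w_0$, so it has positive probability.

By Lagrange interpolation there are numbers $L_{kl}$ with $\sum_lL_{kl}P(s_{kl})=P(0)$ for all polynomials $P$ of degree at most $q$. Put $r_{kl}=\beta_kL_{kl}$. For $w=(v,b)\in E$ we get
$$\langle r,h(w)\rangle=\sum_k\beta_kp_k(b)=1.$$

Let $\nu$ be the law of $h(w_1)$ conditioned on $w_1\in E$. Its support is compact, and its mean $\bar h$ lies in the relative interior of the convex hull of the support. Choose $n_0$ points of the support whose convex hull contains $\bar h$ in its interior relative to the affine hull of the support. This property survives small perturbations within the support. So for $M\ge2n_0$, with positive probability, all $w_i$ lie in $E$ and
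$$\bar h\in\operatorname{conv}(h_1,\dots,h_{n_0})\cap\operatorname{conv}(h_{n_0+1},\dots,h_{2n_0}).$$
Take $t=\bar h+\lambda r/2$. By Lemma 2.3, both convex combinations solve the LASSO, and every solution has $\ell_1$-norm $1$.

Finally, let $\omega(x)=\sum_i\kappa_ix_i^2$, with $\kappa_i=1/(5M)$ on one of the two blocks and $\kappa_i=1$ elsewhere. The selected solution has $\omega(x)\le1/(5M)$, so its $\ell_1$-mass outside that block is at most $1/\sqrt5<1/2$. The two choices of block therefore select different solutions. ∎

**Example 3.3.** The outer level is redundant for every nonconstant real analytic activation, such as the sigmoid, $\tanh$, sine and softplus. It is also redundant for ReLU, leaky ReLU and ELU, whose pieces all vanish at $0$.

Case (2) contains the hard-limit function and $\operatorname{hardtanh}(u)=\max(-1,\min(1,u))$. It also contains the strictly increasing function $u+\operatorname{hardtanh}(u)$, which has the pieces $u-1$ and $u+1$. So the criterion is not simply the absence of flat parts.

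Next we bound the growth constant. Call $\sigma$ *positively homogeneous* if $\sigma(\rho u)=\rho\sigma(u)$ for all $\rho>0$. Examples are ReLU and leaky ReLU.

**Theorem 3.4.** *Let $\sigma$ be positively homogeneous. Fix arbitrary inputs, a convex loss $\ell\ge0$, $\lambda>0$ and $\delta\in(0,1)$. Put $\Lambda=\log(6M/\delta)$ and*
$$\Gamma=\begin{cases}\sqrt{m\Lambda}+\Lambda&\text{if the weights are centered Gaussian, with any covariance},\\ mM&\text{if the weights are uniform on a cube centered at }0.\end{cases}$$
*Then, with probability at least $1-\delta$, the function $\varphi$ has growth constant*
$$\mu=\frac{c_0\,\delta\lambda^2}{F\,\Gamma\Lambda}.$$

*Proof.* Write $w_i=e^{s_i}\hat w_i$, with $s_i$ independent of $\hat w_i$, as follows.

- In the Gaussian case, $w_i$ is a linear image of a standard Gaussian vector $g_i$, and we take $e^{s_i}=\|g_i\|$. Then $s_i$ has density $p(s)\propto\exp(ms-e^{2s}/2)$.
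- In the uniform case, $e^{s_i}$ is the gauge of $w_i$ with respect to the cube. Then $p(s)=me^{ms}$ for $s\le0$.

Condition on all the $\hat w_i$. By homogeneity,
$$\varphi(x)=\Phi(e^{s_1}x_1,\dots,e^{s_M}x_M)+\lambda\|x\|_1\tag{3.3}$$
for a fixed convex function $\Phi\ge0$ with $\Phi(0)=F$.

In the Gaussian case put $\kappa=1/(2\Gamma)$ and $W=\{s:|e^{2s}-m|\le2\Gamma\}$. In the uniform case put $\kappa=1$ and $W=\mathbb R$. By Lemma 2.5, all $s_i$ lie in $W$ with probability at least $1-\delta/3$.

**Step 1. One coordinate.** Fix $i$ and all $s_l$ with $l\ne i$. The convex function
$$v(y)=\min\Big\{\Phi(z)+\lambda\sum_{l\ne i}e^{-s_l}|z_l|:\ z_i=y\Big\}$$
does not depend on $s_i$, and it satisfies $v\ge0$ and $v(0)\le F$. For $s\in\mathbb R$ put $v_s(y)=v(y)+\lambda e^{-s}|y|$. Let $A_i(s)$ be the least absolute value of a minimizer of $v_s$, and put $X_i(s)=e^{-s}A_i(s)$. Then $X_i(s)\le F/\lambda$. Moreover, $X_i(s_i)$ is the least value of $|x_i|$ on $X^*$, so (2.1) gives
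$$\sum_{i=1}^MX_i(s_i)\le F/\lambda.\tag{3.4}$$

Suppose that $v_s(y)\le\min v_s+\varepsilon$ and that $y'$ minimizes $v_{s'}$. Adding the inequalities $v_s(y)\le v_s(y')+\varepsilon$ and $v_{s'}(y')\le v_{s'}(y)$ gives
$$\lambda(e^{-s}-e^{-s'})(|y|-|y'|)\le\varepsilon.$$
With $\varepsilon=0$, this shows that $A_i$ is nondecreasing. With $s'=s\pm u$ and $0<u\le\kappa\le1$, it gives
$$A_i(s-u)-\frac{2e^s\varepsilon}{\lambda u}\le|y|\le A_i(s+u)+\frac{2e^s\varepsilon}{\lambda u}.\tag{3.5}$$
Define
$$K_i(s)=e^{-s}\sup_{0<u\le\kappa}\frac{A_i(s+u)-A_i(s-u)}u,\qquad K_i=K_i(s_i).$$

On the convex set $\{\varphi\le\min\varphi+\varepsilon\}$, inequality (3.5) applies with $s=s_i$ and $y=e^{s_i}x_i$. So the values of $|x_i|$ on this set lie in an interval of length $K_iu+4\varepsilon/(\lambda u)$. The values of $x_i$ form an interval at most twice as long. Hence, for $x^*\in X^*$ and $\varepsilon=\varphi(x)-\varphi(x^*)$,
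$$|x_i-x_i^*|\le2K_iu+\frac{8\varepsilon}{\lambda u},\qquad0<u\le\kappa.\tag{3.6}$$

**Step 2. Summing over the coordinates.** Suppose that all $K_i$ are finite. Taking $\varepsilon=0$ and $u\to0$ in (3.6) shows that $x^*$ is unique.

Let $\varepsilon>0$ and $d_i=|x_i-x_i^*|$. If $d_i>16\varepsilon/(\lambda\kappa)$, then (3.6) with $u=16\varepsilon/(\lambda d_i)$ gives $d_i^2\le64K_i\varepsilon/\lambda$. Otherwise $d_i^2\le16\varepsilon d_i/(\lambda\kappa)$. When $\varphi(x)\le F$ we have $\sum_id_i\le2F/\lambda$, and so
$$\|x-x^*\|^2\le\frac{\varphi(x)-\varphi(x^*)}\lambda\Big(64\sum_{i=1}^MK_i+\frac{32F}{\lambda\kappa}\Big).\tag{3.7}$$

**Step 3. A weak-type estimate.** We claim that, with $B=C\Gamma F/\lambda$,
$$\sum_{i=1}^M\mathbb P(s_i\in W,\ K_i>\alpha)\le B/\alpha\qquad\text{for all }\alpha>0.\tag{3.8}$$
Divide $\mathbb R$ into intervals $I=[a,a+\kappa)$ with $a\in\kappa\mathbb Z$. Apply Lemma 2.4 to the Stieltjes measure of $A_i$ restricted to $[a-\kappa,a+2\kappa]$. Its mass is at most $A_i(s')$ for every $s'>a+2\kappa$. Therefore
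$$|\{s\in I:K_i(s)>\alpha\}|\le\frac{6e^3X_i(s')}\alpha\qquad\text{for all }s'\in I':=(a+2\kappa,a+3\kappa].\tag{3.9}$$

*Case 1: uniform weights.* Here $\sum_I\sup_Ip\le Cm$ and $X_i\le F/\lambda$. So (3.9) gives $\mathbb P(K_i>\alpha)\le CmF/(\lambda\alpha)$, and (3.8) follows.

*Case 2: Gaussian weights.* Suppose that $I$ meets $W$. Since $m\le\Gamma^2$, on $[a,a+3\kappa]$ we have
$$|(\log p)'(s)|=|m-e^{2s}|\le2\Gamma+(m+2\Gamma)(e^{6\kappa}-1)\le C\Gamma.$$
Thus $\sup_Ip\le C\inf_{I'}p$. Averaging (3.9) over $s'\in I'$ gives, conditionally on the other $s_l$,
$$\mathbb P(s_i\in I,\ K_i>\alpha)\le\frac C{\alpha\kappa}\int_{I'}X_i(s')p(s')\,ds'.$$
The intervals $I'$ are disjoint. Summing over those $I$ that meet $W$ and taking expectations yields
$$\mathbb P(s_i\in W,\ K_i>\alpha)\le\frac{C\Gamma}\alpha\,\mathbb E\,X_i(s_i).$$
Now (3.4) gives (3.8), with no factor $M$.

**Step 4. Conclusion.** Let $\tilde K_i=K_i$ if $s_i\in W$, and $\tilde K_i=0$ otherwise. By (3.8), $\max_i\tilde K_i\le3B/\delta$ with probability at least $1-\delta/3$. Also,
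$$\mathbb E\sum_i\min(\tilde K_i,3B/\delta)\le\int_0^{3B/\delta}\min(M,B/\alpha)\,d\alpha=B\Big(1+\log\frac{3M}\delta\Big)\le2B\Lambda.$$
By Markov's inequality and a union bound, $\sum_iK_i\le6B\Lambda/\delta$ with probability at least $1-\delta$. Inserting this in (3.7) and using $1/\kappa\le2\Gamma$ finishes the proof. ∎

**Remark 3.5.** The proof uses only the form (3.3). So the Gaussian bound holds for any fixed matrix once its columns are multiplied by independent $\chi_m$ variables. Random column scaling was used for a statistical purpose in the randomized LASSO of [22].

For fixed $m$, the Gaussian bound can be improved by logarithmic factors at most.

**Proposition 3.6.** *Let $\sigma$ be ReLU, let the weights be standard Gaussian, and let $M\ge8$, $F,\lambda>0$ and $\delta\in(0,1)$. There are one input and a quadratic loss with $\ell(0)=F$ such that, with probability at least $c_0\delta$, every growth constant satisfies*
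$$\mu\le\frac{108\,\delta\lambda^2}{F\log M}.$$

*Proof.* Take $\xi_1=0$. Then $h_i=\max(b_i,0)$ with independent standard normal $b_i$. Define $q$ by $\mathbb P(b_1>q)=1/M$. Then $q\ge1$ and $3q^2\ge\log M$. By Mills' inequality, the normal density is at least $e^{-4}q/M$ on $[q,q+2/q]$.

Consider the event that, for some $i\ne l$, we have $b_i\in[q,q+1/q]$ and $b_l\in(b_i,b_i+\delta/q]$, while all other biases are below $q$. Its probability is at least
$$M(M-1)(1-1/M)^{M-2}\,\frac{\delta}{q^2}\Big(\frac{e^{-4}q}M\Big)^2\ge c_0\delta.$$

Let $\ell(z)=F(1-\lambda z/(Fq))^2$. On this event the minimizer $x^*$ is supported on $l$, with
$$x_l^*=\frac{Fqy}{\lambda b_l},\qquad y=1-\frac q{2b_l}\in[\tfrac12,1].$$
Let $x$ be supported on $i$, with $x_i=Fqy/(\lambda b_i)$. Then $\varphi(x)=F[(1-y)^2+qy/b_i]\le F$ and $\varphi(x)-\varphi(x^*)\le F\delta/q^2$. On the other hand, $b_l\le3q$ gives $\|x-x^*\|\ge F/(6\lambda)$. ∎

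The sigmoid $\sigma(u)=1/(1+e^{-u})$ is not homogeneous. For it we use a quantitative form of Lemma 3.1.

**Lemma 3.7.** *Let $\sigma$ be the sigmoid, let $w$ be standard Gaussian, and let $\|a_j\|\le D$ for all $j$. Let $B\ge2$, $\|r\|_1\le B$, $\eta\in(0,\frac12)$ and $\Lambda=\log(mNB/\eta)$. Then*
$$\mathbb P\big(|\langle r,h(w)\rangle-1|<\exp(-CD^4\Lambda^5)\big)\le\eta.$$

*Proof.* Since $\sigma(0)=1/2$ and $\sigma(1)>0.7$, some $b_0\in\{0,1\}$ satisfies $|\sigma(b_0)\sum_jr_j-1|\ge1/10$. Applying the Cauchy–Schwarz inequality to the Gaussian likelihood ratio gives
$$\mathbb P(w\in E)^2\le e\,\mathbb P\big(w+(0,b_0)\in E\big)$$
for every Borel set $E$. So it suffices to prove the bound $\eta^2/3$ with $w+(0,b_0)$ in place of $w$.

Write $w=\rho\hat w$ with $\|\hat w\|=\sqrt m$, and put $u_j=\langle a_j,\hat w\rangle$. The density of $\rho$ is at most $\sqrt m$. By Lemma 2.5, outside an event of probability at most $\eta^2/6$,
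$$\max_j|u_j|\le U:=CD\sqrt\Lambda,\qquad\rho\le\rho_1:=C\sqrt\Lambda,$$
where $U\ge1$. Fix $\hat w$ satisfying the first bound, and put $f(\rho)=\sum_jr_j\sigma(b_0+\rho u_j)-1$.

On the sector $|\arg(1+U\rho)|<\pi/4$, each $b_0+\rho u_j$ lies in the region $|\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|+2$. There $\sigma$ is holomorphic and bounded. Hence $|f|\le C_1B$ on the sector, for an absolute constant $C_1\ge1$. The map
$$z=\frac{(1+U\rho)^2-1}{(1+U\rho)^2+1}$$
sends the sector conformally onto the unit disc. It sends $[0,\rho_1]$ into $[0,1-\kappa]$, where $\kappa=(1+U\rho_1)^{-2}$, and $dz/d\rho\ge\kappa^2$ on that interval. Note that $1/\kappa\le CD^2\Lambda^2$.

The function $g(z)=f(\rho)/(C_1B)$ satisfies $|g|\le1$ and $|g(0)|\ge e^{-A}$, where $A=\log(10C_1B)\le C\Lambda$. Factor it as $g=g_0\prod_kb_k$, where the $b_k$ are the Blaschke factors of its zeros $z_k$, and $g_0$ has no zeros and $|g_0|\le1$ (see [18, Chapter 17]). Then $\sum_k(1-|z_k|)\le A$ and $|g_0(0)|\ge e^{-A}$. For $z\in[0,1-\kappa]$ we bound the contributions to $\log(1/|g(z)|)$ separately.

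- By Harnack's inequality, $g_0$ contributes at most $2A/\kappa$.
- The zeros with $1-|z_k|\le\kappa/2$ contribute at most $4A/\kappa^2$ in total, because
$$\log\frac1{|b_k(z)|}=\frac12\log\Big(1+\frac{(1-|z|^2)(1-|z_k|^2)}{|z-z_k|^2}\Big)\le\frac{4(1-|z_k|)}{\kappa^2}.$$
- There are at most $2A/\kappa$ other zeros. Each contributes at most $\log(2/\beta)$ if $|z-z_k|\ge\beta$.

The values of $\rho\in[0,\rho_1]$ excluded in the last item have probability at most $4\sqrt mA\beta/\kappa^3$. This equals $\eta^2/6$ for $\beta=\eta^2\kappa^3/(24\sqrt mA)$. With this $\beta$, the three contributions add up to at most $CD^4\Lambda^5$. Since $|f|\ge|g|$, the lemma follows. ∎

**Theorem 3.8.** *Let $\sigma$ be the sigmoid, let the weights be standard Gaussian, and let $\ell(z)=\|z-t\|^2$. Suppose that $\|a_j\|\le D$ for all $j$. For $\delta\in(0,1)$ put $B=2+2\sqrt N\|t\|/\lambda$ and $\Lambda=\log(2mNMB/\delta)$. Then, with probability at least $1-\delta$, the function $\varphi$ has growth constant*
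$$\mu=\frac{\lambda^2}{\|t\|^2}\exp(-CD^4\Lambda^5).$$

*Proof.* Let $x^{(i)}$ minimize $\varphi$ subject to $x_i=0$, and put $r^{(i)}=2(t-\mathbf Hx^{(i)})/\lambda$. By Lemma 2.3, $r^{(i)}$ is determined by the columns other than $h_i$. Also $\|r^{(i)}\|_1\le B$, because $\varphi(x^{(i)})\le\|t\|^2$. Apply Lemma 3.7 to $\pm r^{(i)}$ with $\eta=\delta/(2M)$. With probability at least $1-\delta$,
$$\big||\langle r^{(i)},h_i\rangle|-1\big|\ge g:=\exp(-CD^4\Lambda^5)\qquad\text{for all }i.\tag{3.10}$$

Assume (3.10). Let $x^*$ be a minimizer with support $S$, and put $r=2(t-\mathbf Hx^*)/\lambda$. Expanding the square gives
$$\varphi(x)-\varphi(x^*)=\|\mathbf H(x-x^*)\|^2+\lambda\sum_i\big(|x_i|-\langle r,h_i\rangle x_i\big),\tag{3.11}$$
and every term on the right is nonnegative.

If $i\notin S$, then $r^{(i)}=r$, so $|\langle r,h_i\rangle|\le1-g$.

If $i\in S$, then $|\langle r^{(i)},h_i\rangle|\ge1+g$. Otherwise $x^{(i)}$ would solve the full problem by Lemma 2.3. This would give $r^{(i)}=r$ and $|\langle r^{(i)},h_i\rangle|=1$, contradicting (3.10). Since $\|h_i\|^2\le N$, a step from $x^{(i)}$ along the $i$-th coordinate lowers $\varphi$ by at least $\varepsilon_0:=\lambda^2g^2/(4N)$. Thus
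$$\varphi(x)-\varphi(x^*)\ge\varepsilon_0\quad\text{whenever }x_i=0\text{ for some }i\in S.\tag{3.12}$$

Put $R=F/\lambda$, and let $v$ be a unit vector supported in $S$. Choose $s$ of least absolute value such that $x^*+sv$ has a zero coordinate in $S$. Then $|s|\le\|x^*\|\le R$, and no coordinate has changed sign. By (3.11) and (3.12), $s^2\|\mathbf Hv\|^2\ge\varepsilon_0$. Hence
$$\|\mathbf Hv\|\ge\sqrt{\varepsilon_0}/R.\tag{3.13}$$

Now let $\varphi(x)\le F$ and $\varepsilon=\varphi(x)-\varphi(x^*)$.

*Case 1: $\varepsilon\ge\varepsilon_0$.* Then (2.1) gives $\|x-x^*\|^2\le4R^2\varepsilon/\varepsilon_0$.

*Case 2: $\varepsilon<\varepsilon_0$.* Write $x=x_S+x'$, with $x'$ supported outside $S$. By (3.11), $\|x'\|_1\le\varepsilon/(\lambda g)$. Hence
$$\|x'\|^2\le\frac{R\varepsilon}{\lambda g},\qquad\|\mathbf Hx'\|\le\frac{\sqrt N\varepsilon}{\lambda g}\le\sqrt\varepsilon.$$
So $\|\mathbf H(x_S-x^*)\|\le2\sqrt\varepsilon$, and (3.13) gives $\|x_S-x^*\|^2\le4R^2\varepsilon/\varepsilon_0$.

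In both cases,
$$\|x-x^*\|^2\le\Big(\frac{4R^2}{\varepsilon_0}+\frac R{\lambda g}\Big)\varepsilon\le\frac{5B^2F}{\lambda^2g^2}\,\varepsilon.$$
This proves uniqueness and, after enlarging $C$, the stated bound. ∎

## 4. Application

We now turn to the training problem of [4], where $\ell(z)=\|z-t\|^2$. With several classes and the entrywise $\ell_1$-penalty, the inner problem splits into one such problem for each class.

Assume $\mathbf H\ne0$, and put
$$L=2\|\mathbf H\|^2,\qquad T_cx=\operatorname{prox}_{c\lambda\|\cdot\|_1}\big(x-2c\,\mathbf H^T(\mathbf Hx-t)\big).$$
For $c\in(0,2/L)$, the operator $T_c$ is nonexpansive and its fixed point set is $X^*$.

The following method is FISTA with a fixed restart period [17, 21]. It never evaluates $\omega$. What Section 3 adds is an a priori value of $\mu$.

**Algorithm 1**

**Input:** a growth constant $\mu$. Set $K=\lceil\sqrt{8L/\mu}\,\rceil$ and $u_0=0$.

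**For** $j\ge0$: set $x_0=y_1=u_j$ and $\tau_1=1$. For $n=1,\dots,K$, compute
$$\begin{cases}x_n=T_{1/L}\,y_n,\\ \tau_{n+1}=\tfrac12\big(1+\sqrt{1+4\tau_n^2}\,\big),\\ y_{n+1}=x_n+\frac{\tau_n-1}{\tau_{n+1}}(x_n-x_{n-1}).\end{cases}$$
Set $u_{j+1}=x_K$.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.4 with the squared loss, or those of Theorem 3.8, and use the corresponding $\mu$. With probability at least $1-\delta$, one point $x^*$ solves (1.2) for every $\omega$, and*
$$\|u_j-x^*\|\le2^{-j}\,\|t\|/\sqrt\mu\qquad\text{for all }j\ge0.$$
*In particular, for ReLU with centered Gaussian weights and arbitrary inputs, distance $\varepsilon$ from the bi-level solution is reached after*
$$O\!\left(\Big(1+\frac{\|\mathbf H\|\,\|t\|}{\lambda}\cdot\frac{m^{1/4}\log(6M/\delta)}{\sqrt\delta}\Big)\log\Big(2+\frac{\|t\|}{\varepsilon\sqrt\mu}\Big)\right)$$
*forward-backward steps.*

*Proof.* Suppose that $\mu$ is a growth constant, so that $X^*=\{x^*\}$. If $\varphi(u_j)\le F$, then Lemma 2.6 gives
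$$\varphi(u_{j+1})-\varphi(x^*)\le\frac{2L}{\mu K^2}\big(\varphi(u_j)-\varphi(x^*)\big)\le\frac14\big(\varphi(u_j)-\varphi(x^*)\big).$$
By induction, $\varphi(u_j)\le F$ and $\mu\|u_j-x^*\|^2\le4^{-j}\|t\|^2$ for all $j$. The step count follows from $\Gamma\Lambda\le2\sqrt m\,\Lambda^2$. ∎

The viscosity term, by contrast, prevents linear convergence even when there is nothing to select. We take $\omega=\frac12\|\cdot\|^2$, as in the experiments of [4].

**Theorem 4.2.** *Suppose that $X^*=\{x^*\}$ with $x^*\ne0$. Let $\{x_n\}$ be generated by (1.3) with $\omega=\frac12\|\cdot\|^2$, $s\in(0,1]$ and $T_n=T_{c_n}$, where $c_n\in(0,2/L)$ and $c_n\to c\in(0,2/L)$. Assume that*
$$\theta_n,\gamma_n\in[0,1],\quad\gamma_n\to0,\quad\inf_n\alpha_n>0,\quad\beta_n\ge0,\quad\alpha_n+\beta_n\le1.$$
*Then, for all but at most one value of $c$, there is $\kappa>0$ such that*
$$\max_{|l-n|\le1}\|x_l-x^*\|\ge\kappa\gamma_n\qquad\text{for all large }n.$$
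*The same holds, with no exceptional value, for BiG-SAM and iBiG-SAM, in which $x_{n+1}=z_n$. Whenever this bound holds and $\sum_n\gamma_n=\infty$, the sequence does not converge linearly to $x^*$.*

*Proof.* Denote the maximum by $e_n$, and put $\hat z_n=(1-s\gamma_n)x^*$. By nonexpansiveness,
$$\|z_n-\hat z_n\|\le\|y_n-x^*\|\le3e_n.$$
If $x_{n+1}=z_n$, this gives $s\gamma_n\|x^*\|\le4e_n$, as required. For (1.3) it gives
$$\alpha_n\|T_n\hat z_n-x^*\|\le\|x_{n+1}-x^*\|+\|y_n-x^*\|\le4e_n.$$

Let $S$ be the support of $x^*$ and $Q=2\mathbf H^T\mathbf H$. For large $n$, soft thresholding acts on the coordinates in $S$ by the same translation in $T_n\hat z_n$ as in $T_nx^*=x^*$. Hence
$$(T_n\hat z_n-x^*)_S=-s\gamma_n\big((I-c_nQ)x^*\big)_S.$$
Since $x^*_S\ne0$, the vector $((I-cQ)x^*)_S$ vanishes for at most one $c$. For every other $c$ the claim follows. ∎

Thus, under the hypotheses of Theorem 4.2 and with $\gamma_n$ of order $1/n$, these methods need at least order $1/\varepsilon$ iterations before they stay within distance $\varepsilon$ of $x^*$. Algorithm 1 needs order $\log(1/\varepsilon)$.

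## 5. Conclusion

For hidden weights with a density, the outer level of the ELM–LASSO model is almost surely redundant on every data set exactly when $1\notin\mathcal P(\sigma)$. This includes the sigmoid and ReLU.

For ReLU with centered Gaussian weights, the random hidden layer alone gives the inner problem a growth constant of order $\delta\lambda^2/(\ell(0)\sqrt m)$, up to logarithms, with probability $1-\delta$ and for arbitrary inputs. With the squared loss, the bi-level solution can then be computed at an explicit linear rate.

We have not determined whether the factor $\sqrt m$ is necessary, or whether the quasi-polynomial bound for the sigmoid can be made polynomial for bounded inputs.
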